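# Decentralized Fictitious Play over Decaying Links: Sharp Thresholds for Convergence

Claude

*Autonomous unpublished manuscript*

***Abstract*—Decentralized fictitious play with voluntary communication (DFP-V) is known to reach a pure Nash equilibrium (NE) of a weakly acyclic game when link success probabilities are bounded away from zero. We determine how far this bound can be lowered to a nonincreasing floor $q(t)$, for small communication thresholds and best-response paths without ties. The guarantee survives if and only if $\sum_t q(t)^r=\infty$ for every $r$. In particular, for any $\alpha>0$, one link decaying as $t^{-\alpha}$ can prevent convergence with three agents who share one utility function, or with three actions per agent. Two-action games tolerate more. If $m$ links decay and all success probabilities stay away from one, the exact condition is $\sum_t q(t)^{2m}=\infty$, where necessity uses probabilities that depend on the history of play. For every two-channel interference game with $N\ge 60$ agents, interference constants in $[10,15]$ and strict equilibria, the worst-case critical decay exponent over such networks is $\Theta(N^{-2})$.**

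## I. Introduction

Robot teams, sensor fields and radio networks coordinate over wireless links that can deteriorate as agents move apart or lose power. A deteriorating link may still deliver infinitely many packets, which is all that asynchronous contraction iterations require [6]. We ask how much deterioration equilibrium learning can tolerate.

In fictitious play with inertia, each agent either repeats its action or best responds to the empirical frequencies of the others. Dynamics of this kind reach a pure NE in weakly acyclic games [3]–[5]. Aydın and Eksin [1] proved this for DFP-V, in which packets are lost at random and agents withhold uninformative ones. They assume that every link succeeds with probability at least $\epsilon_{com}>0$. Their later work [2] covers general information exchange protocols and lossy acknowledgements, but keeps a uniform positive lower bound.

We replace $\epsilon_{com}$ by a nonincreasing floor $q(t)$ and obtain three results, under the assumptions in Sections II and III.

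- **General games (Theorem 1).** Convergence in all weakly acyclic games holds exactly when $\sum_t q(t)^r=\infty$ for every $r$. A floor of order $e^{-\sqrt{\log t}}$ is safe on all links at once. A floor of order $t^{-0.001}$ is unsafe on a single link, even for three agents with identical interests.
- **Two-action games (Theorem 2).** With $m$ decaying links, whose probabilities may depend on the history, the exact condition is $\sum_t q(t)^{2m}=\infty$. It does not involve the number of agents or the length of best-response paths. By Theorem 1, no such exponent exists for three actions.
- **Channel interference (Theorem 3).** For the game simulated in [1], taken with two channels and many agents, the critical exponent has order $N^{-2}$. A deterministic schedule of link probabilities attains this order.

All counterexamples also apply to agents that attempt to transmit in every slot.

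Several ideas come from earlier work. Forcing a best-response path through inertia is standard [1], [3]. Best responses to outdated information under adversarial timing are studied in [7]. Series tests whose exponent counts rare events are familiar from simulated annealing [8], [9]. The two-pass path in Lemma 3 adapts an idea of Naldi, Richard and Tonello [10] for Boolean networks with buffered edges. The contributions here are the thresholds and the games that attain them.

## II. Multi-Agent Systems in Random Networks with Decaying Links

There are $N$ agents with a common finite action set. Actions are identified with unit vectors when they are averaged. At time $t$, agent $i$ evaluates a profile $a$ by $u_i(a,\mu_i(t))$, where $\mu_i(t)$ is its belief about the state of the environment.

### A. DFP-V Algorithm

Fix $\rho,\epsilon\in(0,1)$ and thresholds $\eta_1,\eta_2\ge0$. Agent $i$ stores its frequency $f_i$ and an estimate $f^i_j$ of each other agent's frequency. Slot $t$ has three steps.

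1. Independently with probability $1-\epsilon$, agent $i$ *revises*. It selects an action maximizing expected utility against the product of its estimates $f^i_j(t-1)$, with ties broken in a fixed order. Otherwise it repeats its action.
2. It sets $f_i(t)=(1-\rho)f_i(t-1)+\rho a_i(t)$.
3. It stays silent toward $j$ if, in Euclidean norm,
$$\|f_i(t)-a_i(t)\|<\eta_1\quad\text{and}\quad\|f_i(t)-f^j_i(t-1)\|<\eta_2. \tag{1}$$
If it is not silent and the directed link $(i,j)$ is *up*, then $f^j_i(t)=f_i(t)$. Otherwise $f^j_i$ is unchanged.

Rule (1) is condition (8) of [1], which senders evaluate using acknowledgements. Zero thresholds give perpetual communication. We say that DFP-V *converges* if $a(t)$ is eventually constant and equal to a pure NE.

### B. Communication Network

Given the past and $a(t)$, links are up independently with probabilities $p_{ij}(t)$, which may depend on that information. Throughout, $q:\mathbb N^+\to(0,1/2]$ is nonincreasing.

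**Definition 1 (Decaying network).** *An $(m,q)$-network has $m\ge1$ weak links, and its other links are regular. For some constant $p_0>0$, weak links satisfy $q(t)\le p_{ij}(t)\le1-p_0$ and regular links satisfy $p_0\le p_{ij}(t)\le1-p_0$. The network is steady if $p_{ij}(t)=q(t)$ on weak links and $p_{ij}(t)=1/2$ on regular links.*

## III. Convergence Analysis

**Definition 2 (Weakly acyclic games).** *A game is weakly acyclic if from every profile there is a path to a strict pure NE, in each step of which one agent switches to its unique best response.*

This is slightly narrower than the definition in [1], which does not exclude ties along the path. It covers all weakly acyclic games without payoff ties, and all two-action potential games whose pure NE are strict.

**Assumption 1.** *Almost surely, $u_i(a,\mu_i(t))\to u_i(a)$ for all $i$ and $a$, where the $u_i$ define a weakly acyclic game.*

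In our counterexamples the state is known, so utilities do not change over time.

Call a distribution *concentrated* on a set if it gives that set mass at least $1-\xi$. Here $\xi>0$ is a sufficiently small constant depending on the game. In particular, suppose an agent's estimates are concentrated on single actions and its utilities are within $\xi$ of their limits. We require that it then selects the best response to those actions whenever that response is unique.

**Assumption 2.** *The thresholds satisfy $\eta_1+\eta_2\le\xi$.*

This is the small-threshold requirement of [1]. Both assumptions hold from now on. Fix $T\ge1$ with $(1-\rho)^T\le\xi$.

**Lemma 1 (tracking).** *Let $S$ be a set of actions.*

*(a) If $j$ plays in $S$ for $T$ consecutive slots, then $f_j$ is concentrated on $S$.*

*(b) If $a_j(t)\in S$, $f_j(t)$ is concentrated on $S$, and $(j,i)$ is up in slot $t$, then $f^i_j(t)$ is concentrated on $S$.*

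*(c) If $f_j$ is concentrated on $S$, it stays so while $j$ plays in $S$. During that time, an estimate of $j$ that is concentrated on $S$ also stays so.*

*Proof:* Each play in $S$ multiplies the mass of $f_j$ outside $S$ by $1-\rho$. An estimate either stays unchanged or is replaced by $f_j$. This gives (a) and (c). In (b), either $f_j(t)$ is delivered, or (1) shows that the old estimate gives $a_j(t)$ mass at least $1-\eta_1-\eta_2$. ■

A *script* prescribes who revises, and the states of some links, for a bounded number of slots. Our scripts consist of *stages*. A stage has $T$ slots without revisions, followed by one slot in which at most one designated agent revises.

A stage *uses* a link if it prescribes that link to be up in its $T$th slot. By Lemma 1, the receiver's estimate is then concentrated on the sender's current action. A state is *settled* if the profile is a strict NE and all frequencies and estimates are concentrated on it.

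**Lemma 2 (absorption).** *Suppose that for every profile $a$ there is a script leading from any state with profile $a$ to a settled state, provided utilities are within $\xi$ of their limits. Suppose each script requires weak links to be up at most $r$ times in total. If $\sum_t q(t)^r=\infty$, then DFP-V converges almost surely from every initial state.*

*Proof:* Let $B$ bound the script lengths, and divide time into blocks of length $B$. Let $A_k$ be the event that the revision coins and links in block $k$ follow the script of its starting profile. For some $c>0$, the conditional probability of $A_k$ given the earlier blocks is at least $c\,q(kB)^r$.

These bounds have infinite sum, because $q$ is nonincreasing. Adapted events whose conditional probabilities have infinite sum occur infinitely often almost surely [11, Sec. 12.15]. Hence some $A_k$ occurs after utilities have become permanently $\xi$-accurate. The state is then settled. Every later revision selects the equilibrium action, so the state remains settled by Lemma 1(c). ■

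A script that follows a best-response path may use a link once per step. With two actions, outdated estimates provide a shortcut.

**Lemma 3 (two packets per link).** *In a two-action weakly acyclic game, the scripts of Lemma 2 can be chosen to use each link at most twice.*

*Proof:* Fix $a$, and let $\bar a_i$ be the action other than $a_i$. Build a list of agents $i_1,\dots,i_k$ and profiles $b^1,\dots,b^k$ as follows. Append an unlisted agent $i$, together with a profile $b$, whenever $b$ agrees with $a$ on all unlisted agents and $\bar a_i$ is the unique best response to $b_{-i}$.

When no more agents can be appended, a path from $a$ as in Definition 2 can never move an unlisted agent. So some strict NE $a^*$ agrees with $a$ on all unlisted agents.

In the following script, every link is down except when it is used.

*Opening stage.* Nobody revises. Use $(j,i_h)$ whenever $b^h_j=a_j$.

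*First pass.* For $h=1,\dots,k$, use $(j,i_h)$ whenever $b^h_j=\bar a_j$, and let $i_h$ revise. Each such $j$ precedes $i_h$ in the list and has already switched. Thus the estimates of $i_h$ are concentrated on $b^h$, and it switches to $\bar a_{i_h}$.

*Second pass.* For $h=1,\dots,k$, use $(j,i_h)$ whenever $j$ currently plays $a^*_j$, and let $i_h$ revise. By induction, earlier and unlisted agents already play according to $a^*$. Any $j$ that does not is later in the list and plays $\bar a_j$, so $a^*_j=a_j=b^h_j$. For such $j$, agent $i_h$ still holds its estimate from the opening stage. All its estimates are therefore concentrated on $a^*$, and it selects $a^*_{i_h}$.

*Closing stage.* Nobody revises. Use all links into unlisted agents.

The resulting state is settled, and no link was used more than twice. ■

## IV. Counterexamples and Sharp Thresholds

In each example, progress toward equilibrium is erased unless the weak links deliver several packets in quick succession.

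Give each weak link $e$ independent variables $\omega_e(t)\sim\mathrm{Bernoulli}(q(t))$, independent of all other coins. Call each occurrence of $\omega_e(t)=1$ a *stray*. In a steady network, a weak link is up exactly at its strays.

**Lemma 4 (repeated resets).** *Suppose the history up to each slot determines whether that slot is a reset, is critical, or is neither. Suppose slot $0$ is a reset and there are constants $B$, $c\in(0,1)$ and $r\ge1$ such that:*

*(R1) After any noncritical slot, conditional on the history and on no strays in the next $B$ slots, one of those slots is a reset with probability at least $c$.*

*(R2) If $t$ is a reset and $\tau>t$ is critical, then $(t,\tau]$ contains at least $r$ strays.*

*Then a critical slot occurs with probability at most $C\sum_t q(t)^r$, where $C$ depends only on $B,c,r,m$. This probability is less than one whenever the series is finite.*

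*Proof:* Suppose a critical slot occurs. Let $t$ be the last reset before the first critical slot, and let $t+\ell$ be the slot of the $r$th stray after $t$. By (R2), slots $t+1,\dots,t+\ell-1$ are neither resets nor critical. They contain at least $\ell/B-r$ disjoint stray-free blocks of length $B$.

Conditional on all the $\omega_e$, (R1) bounds the probability of such an interval by $(1-c)^{\ell/B-r}$. The probability of at least $r$ strays in $(t,t+\ell]$ is at most $(m\ell q(t+1))^r$. Summing over $t$ and $\ell$ gives the bound, with
$$C=\sum_{\ell\ge1}(m\ell)^r(1-c)^{\ell/B-r}.$$

For the last claim, choose $t_0$ with $C\sum_{t>t_0}q(t)^r<c$. Condition on no strays up to slot $t_0+B$, an event of positive probability. None of these slots is critical, and a reset occurs in $(t_0,t_0+B]$ with probability at least $c$. The same sum, restricted to $t>t_0$, shows that the probability of both such a reset and a later critical slot is less than $c$. ■

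A *move* of agent $i$ is a stage that uses all regular links and in which $i$ revises. A *pause* is the same stage without a revision. Any bounded sequence of moves and pauses, even one chosen adaptively, has probability bounded below. This is how we verify (R1).

### A. Three Agents with Identical Interests

Agents 1, 2, 3 choose $x,y,z\in\{\bot,0,1,\dots,r\}$, respectively. With $P=3r+10$, their common utility is
$$
U(x,y,z)=\begin{cases}
x+y+z, & x,y,z\ne\bot,\ \ x\le y\le x+1,\ \ z\le y,\\
-1, & (x,y,z)=(0,0,\bot),\\
-2-\mathbf 1\{y\ne0\}-\mathbf 1\{z\ne\bot\}, & x=\bot,\\
-P-\mathbf 1\{y\ne0\}, & \text{otherwise.}
\end{cases}
$$
We call the last case the *penalty*. The only weak link is $(2,1)$.

The agents climb a ladder together. When agent 1 sees agent 3 above the outdated position of agent 2, it expects the penalty and opts out with $\bot$. This sends the team back to the bottom.

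**Lemma 5 (three agents).** *This game is weakly acyclic, with unique pure NE $(r,r,r)$. Start it at $(0,0,0)$ with exact frequencies and estimates, on the steady network. Then Lemma 4 applies with exponent $r$, and convergence requires a critical slot.*

*Proof:* Agent 1 always has a unique best response, and this response avoids the penalty. If $x=\bot$, unique best responses lead to $(\bot,0,\bot)$, then $(0,0,\bot)$, then $(0,0,0)$. From a profile in the first case of $U$, agents 1 and 2 climb alternately to $r$, and agent 3 follows. This proves the first claim.

Write $\varphi=f^1_2$. We use three facts. Each rests on a payoff margin of at least $1/2$, so for small $\xi$ we may treat concentrated estimates as fully supported on the stated sets.

*(F1) Agent 1 selects a number $x$ only if $\varphi(\{x,x+1\})>1/2$.* An action that incurs the penalty with probability at least $1/2$ earns at most $(3r-P)/2=-5$. The action $\bot$ earns at least $-4$.

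*(F2) If $f^2_1$ is concentrated on $\{\bot,0,\dots,k\}$, then agent 2 selects from $\{0,\dots,k+1\}$.* Against those actions of agent 1 and any $z$, every action outside this set earns at least $1$ less than $y=0$.

*(F3) Let $\varphi(0)<1/2$, and let $f^1_3$ be concentrated on $z$. Then agent 1 selects $\bot$, or $z$ is a number and agent 1 selects some $x\ge z$.* If $z=\bot$, a number avoids the penalty only when $x=y=0$, so the comparison in (F1) excludes it. If $x\le z-2$, the penalty is certain. The choice $x=z-1$ avoids the penalty only when $y=z$, so it requires $\varphi(z)>1/2$. But then $x=z$ earns at least $1/2$ more.

Call a slot *critical* if $\varphi(r)>1/2$. By (F1), convergence requires such a slot.

Say that the state has *level* $k$ if:

- $x\in\{\bot,0,\dots,k\}$, and $f_1,f^2_1$ are concentrated on this set; and
- $y\in\{0,\dots,k+1\}$, and $f_2$ is concentrated on this set.

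A noncritical slot is a *reset* in either of two cases:

- (A) $\varphi(0)\ge1/2$, and the state has level $0$.
- (B) $\varphi(0)<1/2$, the profile is $(\bot,0,\bot)$, and all frequencies and all estimates other than $\varphi$ are concentrated on it.

The initial state is of type (A).

*Verification of (R1).* Without strays, $\varphi$ is fixed. If $\varphi(0)\ge1/2$, move agent 1, move agent 2, and pause. By (F1) and (F2), this gives (A).

If $\varphi(0)<1/2$, move agent 1. Should it select a number $x$, then $z\le x<r$ by (F1) and (F3). Moves of agents 2 and 3 now give $y=z=x+1$, so $z$ has strictly increased. Repeating this, agent 1 selects $\bot$ within $r+1$ rounds. Moves of agents 2 and 3 and a pause then give (B).

*Verification of (R2).* Until the first stray, (A) persists by (F1) and (F2). Type (B) persists by (F3) and the third case of $U$. Both types have level $0$.

Suppose the state has level $k-1$ in the slot of the $k$th stray. By Lemma 1(b), $\varphi$ becomes concentrated on $\{0,\dots,k\}$. By (F1), (F2) and Lemma 1(c), the state has level $k$ through the slot of the next stray. By induction, $\varphi(r)>1/2$ requires at least $r$ strays. ■

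### B. Three Actions

In the next two games, we name each agent by its action variable. Action $0$ pays $0$. Unless stated otherwise, a nonzero action pays $1$ if its listed condition holds and $-3$ if not. An action with no listed condition always pays $-3$. Thus such an action is selected only if its condition has estimated probability at least $3/4$.

Let $n=r+4$ and $\beta_k=k\bmod2$. The actions are $\{0,1,2\}$, and $k$ ranges over $1,\dots,n$.

| Agent | Condition for action 1 | Condition for action 2 |
|---|---|---|
| $z$ | $x=0$ and $w=0$ | |
| $x$ | $z=1$ | |
| $y_k$ | $x=\beta_{k-1}$ and $y_{k-1}=2$ | $x=\beta_k$ and $h_k=1$ |
| $h_k$ | $y_k=1$ | |
| $v$ | $y_n=2$ or $w=1$ | |
| $w$ | $v=1$ | |

For $k=1$, omit the requirement on $y_0$. There are $2r+12$ agents, and the only weak link is $(z,x)$.

**Lemma 6 (three actions).** *This game is weakly acyclic. Start it at the zero profile with exact frequencies and estimates, on the steady network. Then Lemma 4 applies with exponent $r$, and convergence requires a critical slot.*

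*Proof:* Best responses to pure profiles are unique. A *sweep* lets $y_k,h_k,y_k$ best respond in this order, for $k=1,\dots,n$, with $x\in\{0,1\}$ held fixed. It leaves $y_1=h_1=1$ if $x=0$, and $y_1=h_1=0$ if $x=1$. By induction it leaves $y_k=h_k=0$ for all $k\ge2$.

From any profile, first let $w$ best respond.

- If $w=1$, then $v=1$. Best responses of $z$ and $x$, followed by a sweep, reach a NE.
- If $w=0$, best responses of $z$ and $x$ let us alternate $x$ between $0$ and $1$ at will. Start with $x=0$. For $k=1,\dots,n$, set $y_k=1$, set $h_k=1$, switch $x$, and set $y_k=2$. Then set $v=1$ and $w=1$, which gives the previous case. All these steps are best responses.

So the game is weakly acyclic. Every NE has $w=1$, since $z$ and $x$ cannot both be best responding when $w=0$.

Call a slot *critical* if $v$ or $w$ is nonzero. Call it a *reset* if $v$, $w$ and all $y_k,h_k$ with $k\ge2$ play $0$, and their frequencies and all estimates of them are concentrated on $0$. A move of $x$, a sweep of moves, and a pause establish (R1).

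For (R2), consider play after a reset. By Lemma 1(c), a critical slot requires an earlier play of $2$ by $y_n$. For $k\ge2$, a play of $2$ by $y_k$ requires an earlier play of $1$ by $h_k$, and hence an earlier play of $1$ by $y_k$. For $k\ge3$, that in turn requires an earlier play of $2$ by $y_{k-1}$. If $s_k$ and $s_k'$ are the first slots in which $y_k$ plays $1$ and $2$, then
$$s_2<s_2'<s_3<s_3'<\dots<s_n<s_n'.$$

The estimate of $x$ held by $y_k$ gives mass at least $3/4$ to $\beta_{k-1}$ at time $s_k-1$, and to $\beta_k$ at time $s'_k-1$. So the latter estimate was delivered in some slot $t_k\in[s_k,s_k')$, and $f_x(t_k)$ gives $\beta_k$ mass at least $3/4$.

For $k=3,\dots,n$, the mass of $f_x$ on $\beta_k$ therefore rises between $t_{k-1}$ and $t_k$. Hence $x$ plays $\beta_k$ in $(t_{k-1},t_k]$, and it switches action at least $n-3$ times. Its selection depends only on its estimate of $z$, so a stray separates any two consecutive switches. This gives at least $n-4=r$ strays. ■

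**Theorem 1.** *(a) If $\sum_t q(t)^r=\infty$ for every integer $r\ge1$, then DFP-V converges almost surely in every weakly acyclic game, on every $(m,q)$-network, from every initial state.*

*(b) If $\sum_t q(t)^r<\infty$ for some $r$, then DFP-V fails to converge with positive probability, from a suitable initial state on a steady $(1,q)$-network, in each of the following:*

- *an identical-interest game with three agents and $r+2$ actions;*
- *a weakly acyclic game with $2r+12$ agents and three actions.*

*In both games the probability of convergence is at most $C\sum_t q(t)^r$, with $C$ independent of $q$.*

*Proof:* For (a), choose a path as in Definition 2 from each profile, and let $L$ bound their lengths. Follow the path with one stage per step, using all links, and add a final stage without revision that also uses all links. Lemma 2 applies with $r=m(L+1)$. Part (b) follows from Lemmas 4–6. ■

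The script in (a) never requires a link to be down, so (a) does not need the bound $p_{ij}(t)\le1-p_0$. Since $q$ is nonincreasing, the hypothesis of (a) says exactly that $q$ is not $O(t^{-\alpha})$ for any $\alpha>0$. For $q(t)=q_0t^{-\alpha}$ and $r>1/\alpha$, the convergence probability in (b) tends to zero with $q_0$.

### C. Two Actions

We now show that the count in Lemma 3 cannot be reduced. There are $m+4$ agents $g,h,v,w,y_1,\dots,y_m$, with actions $\{0,1\}$.

| Agent | Condition for action 1 |
|---|---|
| $g$ | $h=0$ and $w=0$ |
| $h$ | $g=1$ |
| $v$ | ($w=0$ and all $y_e=1$) or ($w=1$ and all $y_e=0$) |
| $w$ | $v=1$ |

Action $1$ of agent $y_e$ pays $4g-1$ if $w=1$, and $4gh-3$ if $w=0$. The weak links are $(g,y_1),\dots,(g,y_m)$. Regular links have success probability $1/2$.

Call slot $t$ *clean* if all agents play $0$, and all frequencies at time $t$ and all estimates on regular links at time $t-1$ are concentrated on $0$. In a clean slot, each weak link is up according to a fresh fair coin. In any other slot, it is up exactly at its strays. This is an $(m,q)$-network.

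**Lemma 7 (two actions).** *This game is weakly acyclic. Start it at the zero profile with exact frequencies and estimates. Then Lemma 4 applies with exponent $2m$, and convergence almost surely requires a critical slot.*

*Proof:* Best responses to pure profiles are unique. After $w$ best responds, $v=w$. If both are $0$, best responses of $g$ and $h$ cycle through all four pairs. From $(g,h)=(1,1)$, all $y_e$, then $v$, then $w$ switch to $1$. Once $v=w=1$, best responses set $g$, $h$ and all $y_e$ to $0$. The resulting profile is the unique pure NE.

Let $\varphi_e$ be the probability that $y_e$ assigns to $g=1$. The expected payoff of its action $1$ gives, for small $\xi$:

- (i) If its estimate of $w$ is concentrated on $1$ and $\varphi_e\ge1/2$, it selects $1$. The payoff is at least $1-4\xi$.
- (ii) If its estimate of $w$ is concentrated on $0$, it selects $1$ only if $\varphi_e\ge1/2$. The payoff is at most $4\varphi_e-3+2\xi$.
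- (iii) If its estimates of $w$ and $h$ are concentrated on $0$, it selects $0$. The payoff is at most $-3+10\xi$.

Call a slot *critical* if $v$ or $w$ plays $1$ and all $\varphi_e<1/2$. A *reset* is a clean slot that ends with all $\varphi_e\le\xi$. We count slot $0$ as clean.

If play converges, each $\varphi_e$ is eventually always below $1/2$, or eventually constant and at least $1/2$. In the second case, (i) almost surely makes $y_e$ leave the NE. So convergence almost surely requires a critical slot.

*Verification of (R1).* It suffices to reach a clean slot, because all weak links are then up with probability $2^{-m}$. Until that happens, the $\varphi_e$ are fixed.

Move $w$. If now $v=w=1$, then some $\varphi_e\ge1/2$, because the starting slot was noncritical. By (i), moves of $y_e,v,w$ give $v=w=0$. Next move $g$ and $h$ until both are $0$, and move every $y_e$, which selects $0$ by (iii). A pause produces a clean slot.

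*Verification of (R2).* Let $t$ be a reset, let $\tau>t$ be critical, and let $t'\in[t,\tau)$ be the last clean slot before $\tau$. By Lemma 1(c), the first of $v,w$ to play $1$ after $t'$ is $v$, say in slot $s\le\tau$.

From $t'$ through $s-1$, all estimates of $w$ are concentrated on $0$. Thus $v$ assigned probability at least $3/4-\xi$ to all $y_e$ being $1$, and each $y_e$ played $1$ in $(t',s)$. By (ii), $\varphi_e\ge1/2$ at some time $s_e\in[t',s)$.

Each $\varphi_e$ therefore rises from at most $\xi$ to at least $1/2$ during $(t,s_e]$. This takes a stray, since deliveries in clean slots are concentrated on $0$. It then falls below $1/2$ during $(s_e,\tau]$. This takes another stray, since that interval has no clean slot. The total is at least $2m$. ■

**Theorem 2.** *Fix $m\ge1$. DFP-V converges almost surely in every two-action weakly acyclic game, on every $(m,q)$-network (history-dependent ones included) and from every initial state, if and only if*
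$$\sum_t q(t)^{2m}=\infty.$$

*Proof:* Lemmas 2 and 3 give sufficiency. Lemmas 4 and 7 give necessity. ■

## V. Channel Interference Game

The experiments in [1] use the potential game
$$u_i(a)=-\sum_{j\ne i}\theta_{ij}\mathbf 1\{a_i=a_j\},\qquad\theta_{ij}=\theta_{ji}\in[10,15].$$
We take two channels, labeled $\pm1$, and let all $N(N-1)$ links be weak.

**Theorem 3.** *Consider any such game with $N\ge60$. Put $n=\lfloor N/3\rfloor$ and $q(t)=q_0t^{-\alpha}$.*

*(a) If all pure NE are strict and $\alpha\le1/(2N(N-1))$, then DFP-V converges almost surely on every $(N(N-1),q)$-network.*

*(b) If $\alpha>2500/n^2$ and $\delta>0$, there are $q_0>0$, an initial state, and a deterministic schedule $p_{ij}(t)\in\{q(t),1/2\}$ for which DFP-V converges with probability at most $\delta$.*

*Proof:* Part (a) follows from Theorem 2. For (b), take $\xi\le1/200$. A revising agent $i$ selects the sign opposite to $\sum_j\theta_{ij}s^i_j$, where $s^i_j$ is the mean of its estimate of $j$.

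*Schedule.* Split the agents into groups $G_0,G_1,G_2$ of size $n$ or $n+1$, with indices read modulo $3$. Put $\sigma_k=(-1)^k$. Phase $k\ge1$ consists of three equal parts of length $\ell_k=\lceil A\log(k+1)\rceil$, where $A$ is large enough that $\ell_1\ge T$.

In phase $k+1$, the following links are *open*:

- the links from $G_k$ to $G_{k+1}$;
- the links within $G_k$, if $k$ is even;
- the links from $G_k$ to $G_{k-1}$, if $k$ is odd.

Open links have probability $1/2$, and all others have probability $q(t)$. Here a *stray* is an occasion on which a link that is not open is up.

Initially, each agent estimates its own group at $+1$ and the next group at $-1$. Agents in $G_0$ also estimate $G_2$ at $-1$, and they play $+1$ with exact frequencies. The remaining initial data are arbitrary.

*A likely event.* We require two properties.

- (E1) In every phase, each open link is up at least once in the first part, and each agent revises at least once in the second part.
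- (E2) Any seven consecutive phases contain fewer than $n^2/2500$ strays.

Property (E1) fails with probability at most $\sum_k(N^22^{-\ell_k}+N\epsilon^{\ell_k})$, which is below $\delta/2$ for large $A$. With $R=\lceil n^2/2500\rceil$, property (E2) fails with probability at most
$$\sum_k\big(21N^2\ell_{k+6}\,q_0k^{-\alpha}\big)^R.$$
Since $\alpha R>1$, this is below $\delta/2$ for small $q_0$. Assume both properties hold.

For $k\ge0$, let $D_k$ be the set of agents with at least $n/50$ strays on incoming links in phases $k-5,\dots,k+1$. By (E2), $|D_k|<n/50$. Put $D_k=\emptyset$ for $k<0$.

*Claim.* Every revision by $i\in G_k\setminus D_k$ selects $\sigma_k$, from the second part of phase $k$ through the end of phase $k+1$. For $k=0$, this refers to phase $1$ only.

Suppose the first violation is by $i\in G_k\setminus D_k$, in slot $t$. By (E1) and Lemma 1, for every $h\ge0$, each agent in $G_h\setminus D_h$ plays $\sigma_h$ with concentrated frequency in all slots of phase $h+1$ before $t$.

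Let $k'$ be the even member of $\{k-3,k-6\}$, and let $k''$ be the odd member of $\{k-2,k-5\}$. The open links into $i$ have supplied these nominal values:

- $\sigma_{k-1}$ from $G_{k-1}$, in phase $k$;
- $+1$ from $G_k$, in phase $k'+1$, and possibly again in phase $k+1$ if $k$ is even;
- $-1$ from $G_{k+1}$, in phase $k''+1$.

When a phase index is below $1$, the initial estimates supply the value instead.

Exclude the senders in $D_{k-1}\cup D_k\cup D_{k'}\cup D_{k''}$, and those with a stray to $i$ in phases $k-5,\dots,k+1$. Fewer than $n/10$ senders are excluded. For every other $j$, Lemma 1 puts $s^i_j$ within $1/100$ of its nominal value. Therefore
$$
\sigma_{k-1}\sum_j\theta_{ij}s^i_j\ \ge\ 10n-\big[15(n+1)-10(n-1)\big]-30\cdot\frac n{10}-\frac{15N}{100}.
$$
The four terms account for $G_{k-1}$, the imbalance between the other two groups, the excluded senders, and the estimation errors.

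Since $N\le3n+2$ and $n\ge20$, the right side is at least $1.55n-25.3>0$. So $i$ selects $-\sigma_{k-1}=\sigma_k$, a contradiction. This proves the claim.

For every $k$, a majority of $G_k$ thus plays $\sigma_k$ in phase $k+1$, and a majority plays $-\sigma_k$ in phase $k+4$. The profile never becomes constant. ■

## VI. Conclusion

We determined how far the uniform link reliability assumed for DFP-V can be relaxed, given small thresholds and best-response paths without ties. A nonincreasing floor preserves convergence in all weakly acyclic games exactly when it does not decay polynomially. One polynomially decaying link already breaks the guarantee with three agents or with three actions. In two-action games with success probabilities bounded away from one, the critical exponent for $m$ weak links is exactly $1/(2m)$. The example attaining this constant uses history-dependent link probabilities. For deterministic schedules with all links weak, the channel interference game gives the order $N^{-2}$, and we have not determined the constant.
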